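# Federated Learning with a Changing Client Set: A Corrected Tracking Bound and a Short Proof via Client-Wise Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

When clients enter and leave a federated learning (FL) system, the server must follow an optimum that moves from round to round. The main theorem of *Federated Learning with Dynamic Client Arrival and Departure* bounds the distance to this optimum by a recursion whose derivation takes about ninety numbered lines. We show that the recursion is false as printed, and we prove a corrected version by a much shorter argument. Each client is compared directly with the global optimum, and the resulting inequalities are averaged at the end of the round. No estimate of client drift is needed, so one of the five original terms disappears. The movement of the optimum is bounded by a variance computation at one deterministic point. Our bound is a strict contraction for every learning rate up to $1/L$ and for arbitrary, unequal numbers of local steps. It implies the repaired recursion for both distances and squared distances, and explicit examples show that each repair is needed.

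## 1 Introduction

In federated learning, clients run stochastic gradient descent (SGD) on their own data and a server averages their models. If the client set changes, so does the loss being minimized. Theorem 1 of Anonymous (n.d.), cited below as [DFL], bounds the optimality gap in one round by five terms. They account for the previous gap, client drift, gradient noise, non-IIDness, and the shift of the optimum.

**Challenges:** The proof in [DFL] expands the squared norm of the aggregated update. This mixes gradients taken at many different local iterates, and most of the proof is spent relating those iterates to the broadcast model. There is also a problem with the statement. The computation concerns squared distances, whereas the conclusion concerns distances. Restoring the squares is not enough, because the bound on the shift of the optimum also fails.

**Illustrative Example:** Suppose a client holds one random sample, $+1$ or $-1$, and is replaced by an independent client of the same type. Under a quadratic loss the optimum moves by $1$ on average, however the loss is scaled. The shift allowed by [DFL] tends to zero as the scale grows. The printed theorem therefore has no proof, and our results concern its corrected form.

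**Contributions:**

- We prove a contractive recursion for the optimality gap (Theorem 1). Its optimization part needs only a one-step inequality and Jensen's inequality, and uses no gradient bound.
- We bound the shift of the optimum (Lemma 1) without concentration inequalities or inclusion–exclusion. The data of consecutive rounds may be arbitrarily dependent.
- We deduce the repaired recursion of [DFL] with its client-drift term deleted (Corollary 1), and justify each repair by a counterexample.

## 2 Related Work

Federated averaging is due to McMahan et al. (2017). Its usual analysis follows an averaged iterate and separately bounds how far the local models stray from it (Stich, 2019; Li et al., 2019; Khaled et al., 2020). Ruan et al. (2021) treat unequal local work and the arrival or departure of a client, and Rizk et al. (2020) study a drifting minimizer. The only earlier argument we know for the recursion considered here is that of [DFL]. A later treatment of the same system proves a nonconvex stationarity bound instead (Chang et al., arXiv:2410.05662).

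The arguments closest to ours assume that all clients share a minimizer. Local steps then approach that point, so progress can be measured client by client (Zhang & Li, 2019; Jhunjhunwala et al., 2023, Lemma 1; Qin et al., 2024). Our one-step inequality is the standard SGD estimate in terms of the optimal objective difference, as used by Loizou et al. (2021). Adding the movement of the minimizer to a contraction is standard in tracking (Madden et al., 2020; Cutler et al., 2021). Comparing an empirical minimizer with a population minimizer through the gradient is classical in statistics.

We claim none of these devices as new. Our observation is that the client-wise argument suffices here even without a shared minimizer: its cost is no larger than the non-IIDness term already present in [DFL].

## 3 Dynamic FL Model

**Datasets and Loss Functions:** In round $g$, each client $k\in\mathbb K^{(g)}$ holds $D_k^{(g)}$ random samples from a finite universe $\mathbb D$. Its loss $F_k^{(g)}(w)$ is the average of a differentiable loss $\ell(w,d)$ over these samples, where $w\in\mathbb R^M$. Put

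$$D^{(g)}=\sum_kD_k^{(g)},\qquad p_k^{(g)}=\frac{D_k^{(g)}}{D^{(g)}},\qquad F^{(g)}=\sum_kp_k^{(g)}F_k^{(g)}.$$

Repeated samples are counted with multiplicity. For disjoint datasets this agrees with the union used in [DFL], whose equation 39 also requires the weights to sum to one. The client sets, types, dataset sizes and training parameters follow an arbitrary fixed schedule.

**Local Training and Aggregation:** Client $k$ starts from the global model $w^{(g)}$ and takes $e_k^{(g)}\ge1$ SGD steps with learning rate $\eta^{(g)}>0$. The server averages the final local models with weights $p_k^{(g)}$ to form $w^{(g+1)}$. The optimality gap is

$$r_g=\|w^{(g)}-w^{(g)*}\|,\qquad w^{(g)*}=\arg\min F^{(g)}.$$

We omit the superscript $(g)$ when the round is clear.

## 4 Convergence Analysis

**Definition 1 (Client Types and Their Mixture).** Every sample of client $k$ has marginal distribution $q_k$, determined by the client's type. The mixture in round $g$ is $P^{(g)}=\sum_kp_k^{(g)}q_k$.

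**Assumption 1 (Sampling).** Any two draws $x,x'$ within a round satisfy $\operatorname{Cov}(\phi(x),\phi(x'))\le0$ for every $\phi:\mathbb D\to\mathbb R$.

This covers the independent samples used in Appendix A of [DFL]. It also covers independent clients that each sample uniformly without replacement.

**Assumption 2 (Strong Convexity and Smoothness).** Each $F_k^{(g)}$ is $\mu$-strongly convex and $L$-smooth.

**Definition 2 (Non-IIDness).** Following Ruan et al. (2021), let $\Gamma_k=F_k(w^*)-F_k^*$, where $F_k^*=\min F_k$.

**Assumption 3 (Gradient Noise).** Given the round's datasets and all preceding iterates, each stochastic gradient of client $k$ is unbiased and has variance at most $\sigma_k^2$.

**Assumption 4 (Gradient Bound).** There is a fixed compact convex set $\Omega$, containing the minimizers $w^{(g)*}$, on which $\|\nabla\ell(w,d)\|\le C$ for all $d$.

The compact set in [DFL] is described only informally. We take it to be convex, and we use it only in the following lemma.

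**Lemma 1.** *Under Assumptions 1, 2 and 4,*

$$\Big(\mathbb E\|w^{(g)*}-w^{(g+1)*}\|^2\Big)^{1/2}\le\delta:=\frac C\mu\left(\frac1{\sqrt{D^{(g)}}}+\frac1{\sqrt{D^{(g+1)}}}+\|P^{(g)}-P^{(g+1)}\|_1\right).\tag{1}$$

*Proof:* See Appendix A. □

The first two summands measure sampling error, and the third measures the change in the mixture of types. To describe the effect of training, set

$$\rho=\sum_kp_k(1-\mu\eta)^{e_k},\qquad B=\sum_kp_ke_k\big(\eta^2\sigma_k^2+2\eta\,\mathbb E\Gamma_k\big).$$

**Theorem 1.** *Let $\eta\le1/L$. Under Assumptions 2 and 3,*

$$\mathbb E\|w^{(g+1)}-w^{(g)*}\|^2\le\rho\,\mathbb Er_g^2+B.\tag{2}$$

*If Assumptions 1 and 4 also hold, then*

$$\mathbb Er_{g+1}\le\sqrt\rho\;\mathbb Er_g+\sqrt B+\delta.\tag{3}$$

*Proof:* See Appendix B. □

The first term of (3) is a contraction, since $\rho<1$. The second charges each local step for noise and non-IIDness, and the third accounts for arrivals and departures. If $\sqrt\rho\le\theta<1$ and $\sqrt B+\delta\le\varepsilon$ in every round, iteration gives

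$$\mathbb Er_g\le\theta^{g-1}\,\mathbb Er_1+\frac{\varepsilon}{1-\theta}.$$

As in [DFL], the non-IIDness term in $B$ is of first order in $\eta$. For equal local step counts and small learning rates, sharper static bounds are known (Khaled et al., 2020).

## 5 Recovering the Original Recursion

**The Printed Statement:** With $\bar e=\sum_kp_ke_k$, Theorem 1 of [DFL] asserts

$$\mathbb Er_{g+1}\le(2-\mu\eta\bar e)\,\mathbb Er_g+T_b+T_c+T_d+T_e,\tag{4}$$

where

$$\begin{aligned}
T_b&=(2+\mu\eta)C^2\bar e\sum_kp_k\frac{(e_k-1)e_k(2e_k-1)}3,\\
T_c&=2\eta\sum_kp_ke_k^2\sigma_k^2,\\
T_d&=2\eta\sum_kp_k(L\eta e_k+2L\eta+1)e_k\,\mathbb E\Gamma_k,\\
T_e&=\frac2\mu\left(\sqrt{\frac{C\pi}{12D^{(g)}}}+\sqrt{\frac{C\pi}{12D^{(g+1)}}}\right)+\frac{2C}\mu\Big|\sum_d\min\{\psi^{(g,g+1)}(d),\psi^{(g+1,g)}(d)\}\Big|,
\end{aligned}$$

and

$$\psi^{(s,t)}=\frac{\sum_{k\in\mathbb K^{(s)}}q_k}{D^{(s)}}-\frac{\sum_{k\in\mathbb K^{(t)}}q_k+\sum_{i,j\in\mathbb K^{(t)},\,i\ne j}q_iq_j}{D^{(t)}}.$$

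**Repairs:** The first two changes record what the original proof already uses. The remaining three correct the scaling of the bound.

1. *Restrict the learning rate.* Equations 86–89 of [DFL] require $L\eta(e_k+1)\le1$, and its equation 122 requires $\eta\le1$. We need only the weaker condition
$$\eta\le\min\{1,\ 1/L,\ 1/(\mu\max_ke_k)\}.\tag{5}$$
2. *Use Definition 2 for $\Gamma_k$.* This is the quantity substituted in equations 107–109 of [DFL]. Its Definition 3 instead reads $F(w_k^*)-F_k(w_k^*)$, where $w_k^*$ minimizes $F_k$.
3. *Replace $C$ by $C^2$ under the roots in $T_e$.*
4. *Replace $q_k$ by $D_kq_k$ in the two single sums of $\psi$,* using the dataset sizes of the corresponding round.
5. *Match the powers.* Either take the square root of $T_b+T_c+T_d$, or use squared distances.

Let $T_e'$ denote $T_e$ after repairs 3 and 4.

**Corollary 1.** *Under Assumptions 1–4 and condition (5),*

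$$\mathbb Er_{g+1}\le(2-\mu\eta\bar e)\,\mathbb Er_g+\sqrt{T_c+T_d}+T_e',\tag{6}$$

$$\mathbb Er_{g+1}^2\le(2-\mu\eta\bar e)\,\mathbb Er_g^2+T_c+2T_d+2\,\mathbb E\|w^{(g)*}-w^{(g+1)*}\|^2.\tag{7}$$

*The last term of (7) is at most $2\delta^2$.*

*Proof:* See Appendix C. □

Inequality (6) keeps every printed numerical coefficient, and neither inequality needs $T_b$. Inequality (7) is the squared recursion that equations 41–127 of [DFL] work toward. The factor $2$ on $T_d$ arises from equation 43 there but is lost in equation 126. Example 4 shows that it cannot be dropped.

## 6 Counterexamples

**Setup:** Each data point carries a value $z_d\in[-1,1]$, and $\ell(w,d)=\frac\mu2(w-z_d)^2$ for $w\in\mathbb R$. We take $L=\mu$, $\Omega=[-1,1]$ and $C=2\mu$. All iterates below lie in $\Omega$, and no round contains a repeated sample. Examples 1–3 have one client per round and one local step, so $T_b=T_d=0$ under either definition of $\Gamma_k$.

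**Example 1 (The Printed Theorem Fails; Repair 3):** Take $\mu=100$, $\eta=1/200$ and $w^{(1)}=0$. In rounds 1–3 the client holds one sample whose value $X$ is uniform on $\{-1,1\}$. In round 4 it is replaced by a client of the same type with an independent value $X'$. Then $w^{(3)}=3X/4$ and $w^{(4)}=7X/8$, so

$$r_3=\tfrac14,\qquad \mathbb Er_4=\mathbb E\big|\tfrac78X-X'\big|=1.$$

Here $T_c=0$ and $\psi=0$. The right side of (4) is

$$\frac38+\frac4{100}\sqrt{\frac{200\pi}{12}}<0.67.$$

Thus (4) fails, although both implicit learning-rate conditions hold. Squaring the distances does not help, since $\mathbb Er_4^2\ge1$ and $r_3^2<r_3$.

**Example 2 (Repair 4):** Take $\mu=1$, $\eta=1/2$ and $w^{(g)}=1$. A client holding $n$ points of value $1$ is replaced by one holding $n$ points of value $-1$. Each type is uniform on its own $n$ points. Then $r_g=T_c=0$ and $r_{g+1}=2$. The printed sum of minima has absolute value $2/n$, so without repair 4 the right side tends to zero as $n\to\infty$.

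**Example 3 (Repairs 5 and 1):** Take $\mu=1$. In both rounds the client holds all $n$ points of the universe, half of value $1/4$ and half of value $-1/4$. Both optima are $0$, and $T_e'=O(n^{-1/2})$.

With $w^{(g)}=0$, $\eta=1/2$ and batch size one, we get $r_{g+1}=1/8$ but $T_c=1/16$. Hence repair 5 is needed.

With $w^{(g)}=1$, $\eta=7/4$ and full gradients, we get $r_{g+1}=3/4$ against a bound of $1/4+O(n^{-1/2})$. Hence the learning rate must be restricted, and the condition $\mu\eta\bar e<2$ discussed in [DFL] is not sufficient.

**Example 4 (The Factor in (7); Repair 2):** Two clients hold one point each, of values $1$ and $-1$. Take $(e_1,e_2)=(19,1)$, $\eta=1$ and $w^{(g)}=1/2$, and let $\mu$ be small. Then $w^{(g)*}=0$, $\Gamma_1=\Gamma_2=\mu/2$, and

$$y:=w^{(g+1)}=\tfrac34(1-\mu)-\tfrac14(1-\mu)^{19}=\tfrac12+4\mu+O(\mu^2).$$

Let the next round have a single point of value $-y$. With $T_b+T_d$ in place of $2T_d$, inequality (7) would read

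$$4y^2\le\tfrac14(2-10\mu)+10\mu+O(\mu^2)+2y^2.$$

This says $8\mu\le7.5\mu+O(\mu^2)$, which is false for small $\mu$.

Finally, add a constant $c$ to the loss of the first client's point. No gradient or iterate changes, but Definition 3 of [DFL] now gives the values $\mu-c/2$ and $\mu+c/2$. Since $e_1>e_2$, that definition makes $T_d\to-\infty$ as $c\to\infty$.

## 7 Conclusion

The recursion of [DFL] fails as printed, but its corrected form follows from analyzing each client before averaging. This order of argument removes the client-drift estimate and allows learning rates up to $1/L$ regardless of the number of local steps. It also gives a contraction that can be iterated over any schedule of arrivals and departures.

## References

Anonymous [DFL]. Federated learning with dynamic client arrival and departure: Convergence and rapid adaptation via initial model construction. Manuscript under double-blind review, n.d.

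Z.-L. Chang, D.-J. Han, S. Hosseinalipour, M. Chiang, and C. G. Brinton. Communication-efficient federated learning under dynamic device arrival and departure: Convergence analysis and algorithm design. arXiv:2410.05662, revised version.

J. Cutler, D. Drusvyatskiy, and Z. Harchaoui. Stochastic optimization under distributional drift. arXiv:2108.07356, 2021.

D. Jhunjhunwala, S. Wang, and G. Joshi. FedExP: Speeding up federated averaging via extrapolation. *ICLR*, 2023.

A. Khaled, K. Mishchenko, and P. Richtárik. Tighter theory for local SGD on identical and heterogeneous data. *AISTATS*, 2020.

X. Li, K. Huang, W. Yang, S. Wang, and Z. Zhang. On the convergence of FedAvg on non-IID data. arXiv:1907.02189, 2019.

N. Loizou, S. Vaswani, I. Laradji, and S. Lacoste-Julien. Stochastic Polyak step-size for SGD: An adaptive learning rate for fast convergence. *AISTATS*, 2021.

L. Madden, S. Becker, and E. Dall'Anese. Bounds for the tracking error of first-order online optimization methods. arXiv:2003.02400, 2020.

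H. B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Agüera y Arcas. Communication-efficient learning of deep networks from decentralized data. *AISTATS*, 2017.

T. Qin, S. R. Etesami, and C. A. Uribe. Faster convergence of local SGD for over-parameterized models. *TMLR*, 2024.

E. Rizk, S. Vlaski, and A. H. Sayed. Dynamic federated learning. arXiv:2002.08782, 2020.

Y. Ruan, X. Zhang, S.-C. Liang, and C. Joe-Wong. Towards flexible device participation in federated learning. *AISTATS*, 2021.

S. U. Stich. Local SGD converges fast and communicates little. *ICLR*, 2019.

C. Zhang and Q. Li. Distributed optimization for over-parameterized learning. arXiv:1906.06205, 2019.

## A Proof of Lemma 1

Let $u$ minimize the population loss $f=\sum_dP^{(g)}(d)\,\ell(\cdot,d)$ over $\Omega$. The point $u$ is deterministic. Since $\Omega$ is convex, $\langle\nabla f(u),u-v\rangle\le0$ for all $v\in\Omega$.

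Fix $t\in\{g,g+1\}$ and put $v=w^{(t)*}$. Strong convexity and $\nabla F^{(t)}(v)=0$ give

$$\mu\|u-v\|^2\le\langle\nabla F^{(t)}(u),u-v\rangle\le\langle\nabla F^{(t)}(u)-\nabla f(u),u-v\rangle.$$

Hence $\mu\|u-v\|\le\|\nabla F^{(t)}(u)-\nabla f(u)\|$.

The vector $\nabla F^{(t)}(u)$ averages $D^{(t)}$ random vectors of norm at most $C$. By Assumption 1, applied to each coordinate, its variance is at most $C^2/D^{(t)}$. Its mean is $\sum_dP^{(t)}(d)\nabla\ell(u,d)$, which lies within $C\|P^{(t)}-P^{(g)}\|_1$ of $\nabla f(u)$. Therefore

$$\big(\mathbb E\|u-w^{(t)*}\|^2\big)^{1/2}\le\frac C\mu\left(\frac1{\sqrt{D^{(t)}}}+\|P^{(t)}-P^{(g)}\|_1\right).$$

Adding the cases $t=g$ and $t=g+1$ proves (1), by the triangle inequality in $L^2$. □

## B Proof of Theorem 1

Let $\mathbb E_g$ denote expectation given $w^{(g)}$ and the datasets of round $g$. This conditioning fixes $w^*=w^{(g)*}$, $r_g$ and every $\Gamma_k$.

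**One step.** Smoothness gives $F_k^*\le F_k(x-\nabla F_k(x)/L)\le F_k(x)-\|\nabla F_k(x)\|^2/(2L)$. Using this, strong convexity and $\eta\le1/L$, we have for every $x$

$$\begin{aligned}
\|x-\eta\nabla F_k(x)-w^*\|^2
&=\|x-w^*\|^2+2\eta\langle\nabla F_k(x),w^*-x\rangle+\eta^2\|\nabla F_k(x)\|^2\\
&\le(1-\mu\eta)\|x-w^*\|^2+2\eta\big(F_k(w^*)-F_k(x)\big)+2\eta\big(F_k(x)-F_k^*\big)\\
&=(1-\mu\eta)\|x-w^*\|^2+2\eta\Gamma_k.
\end{aligned}$$

The value $F_k(x)$ cancels, so we never need to know how far the local iterate has drifted.

**One round.** By Assumption 3, using a stochastic gradient adds at most $\eta^2\sigma_k^2$ in conditional expectation. Since $0\le1-\mu\eta\le1$, the model $x_k$ reached after $e_k$ steps satisfies

$$\mathbb E_g\|x_k-w^*\|^2\le(1-\mu\eta)^{e_k}r_g^2+e_k(\eta^2\sigma_k^2+2\eta\Gamma_k).$$

Jensen's inequality for $w^{(g+1)}=\sum_kp_kx_k$ now gives

$$\mathbb E_g\|w^{(g+1)}-w^*\|^2\le\rho\,r_g^2+\widehat B,\qquad\widehat B=\sum_kp_ke_k(\eta^2\sigma_k^2+2\eta\Gamma_k).\tag{8}$$

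As $\mathbb E\widehat B=B$, this proves (2).

**Moving the optimum.** By (8), $\mathbb E_g\|w^{(g+1)}-w^*\|\le\sqrt\rho\,r_g+\widehat B^{1/2}$. Also $\mathbb E[\widehat B^{1/2}]\le\sqrt B$. Take expectations in

$$r_{g+1}\le\|w^{(g+1)}-w^*\|+\|w^*-w^{(g+1)*}\|$$

and apply Lemma 1 to obtain (3). □

## C Proof of Corollary 1

It remains to compare coefficients. By (5), $\mu\eta e_k\le1$, so

$$(1-\mu\eta)^{e_k}\le\frac1{1+\mu\eta e_k}\le1-\frac{\mu\eta e_k}2.$$

Thus $2\rho\le2-\mu\eta\bar e$. We also have $\sqrt\rho\le1\le2-\mu\eta\bar e$. Since $\eta\le1\le e_k$ and $\Gamma_k\ge0$, we get $B\le T_c/2+T_d$.

After repair 4, $\psi^{(s,t)}\le P^{(s)}-P^{(t)}$ pointwise, because the products $q_iq_j$ are nonnegative. Hence

$$\min\{\psi^{(g,g+1)},\psi^{(g+1,g)}\}\le-|P^{(g)}-P^{(g+1)}|.$$

Summing over $d$ and using $2\sqrt{\pi/12}>1$ shows that $\delta\le T_e'$. Inequality (6) now follows from (3).

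Inequality (7) follows from (2) and $\|a+b\|^2\le2\|a\|^2+2\|b\|^2$. Lemma 1 bounds its last term. □
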